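# Thompson Sampling from Plain SGD in Wide Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) with neural networks usually maintains a design matrix $M$ to quantify uncertainty. The authors of TSDR [1] found that this matrix can be dropped at little cost, and suggested that training has already stored it in the deep representation. We prove that this happens in polynomially wide, orthogonally initialized linear networks when the noise variance is constant. With $L\ge2$ hidden layers and a small constant step size, plain SGD learns a representation whose squared norm at $x$ is approximately $x^\top(I+M/\lambda)^{-L/(L-1)}x$, where $\lambda$ is set by the number of epochs. The prediction of the last iterate is approximately Gaussian, with variance proportional to this squared norm. At logarithmic depth, SGD is therefore an approximate posterior sampler.

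As a consequence, explicit exploration becomes unnecessary. Given $\mathrm{poly}(d,\log T)$ well-spread initial samples, the greedy algorithm that retrains such a network in every round has regret $\tilde{\mathcal O}(d^{3/2}T^{1/2+1/(2L+2)})$ for linear rewards and adversarial contexts. In the same training regime, no fixed step size and number of epochs gives a better exponent. Logarithmic depth gives $\tilde{\mathcal O}(d^{3/2}\sqrt T)$, the rate of linear TS.

## 1 Introduction

In the *contextual bandit* problem, an agent sees one context per arm, pulls an arm, and observes only that arm's reward. An agent that always trusts its least-squares fit may abandon a good arm forever. Thompson Sampling (TS) avoids this by acting on a random model. For linear rewards, the model is drawn with covariance proportional to the inverse of the design matrix $M$ [2, 3]. Neural versions keep such a matrix for gradient features [4].

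The TSDR paper [1] reports two observations that this account does not explain. First, noise scaled by the plain norm of the deep representation works about as well as noise computed from the matrix. Its authors suggest that training itself has put the necessary information into the representation. Second, a greedy network with no added noise is sometimes competitive with neural TS. The neural tangent kernel analysis of [1] cannot test their suggestion, since the representation barely moves in that regime.

In this paper we exhibit a single mechanism that produces both effects. We study wide, orthogonally initialized linear networks trained by ordinary SGD on the squared loss. There is no injected noise, preconditioner, regularizer or auxiliary loss. The only randomness is the choice of training examples.

- **SGD learns the posterior covariance.** Suppose the residuals have nearly constant variance, the step size is small and there are $L\ge2$ hidden layers. Then the Gram matrix of the representation approaches $(I+M/\lambda)^{-L/(L-1)}$. The last iterate fluctuates around the least-squares solution with a proportional covariance (Theorem 1).
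- **The trajectory recovers $M^{-1}$ without a noise model.** With at least one hidden layer and nondegenerate residuals, the accumulated second moment of the iterates around the least-squares solution becomes proportional to $M^{-1}$. This holds in the limit of large width and then long training (Theorem 2).
- **Depth determines the regret of the greedy algorithm.** With linear rewards, constant noise variance and a small initial dataset, the regret exponent for $L\ge2$ is $\frac12+\frac1{2L+2}$. It is tight for fixed hyperparameters in this training regime. Without hidden layers, the regret is nearly linear (Theorems 3 and 4).

To our knowledge, earlier results on SGD as a sampler obtain the posterior covariance only through an explicit preconditioner, iterate averaging or injected noise [5–7]. Earlier $\sqrt T$ guarantees for greedy linear bandits require diverse contexts [8–10]. Our results need none of these. They explain a mechanism and do not give a fast algorithm: the width and training time are large polynomials.

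Section 2 fixes notation, and Section 3 gives the algorithm and the intuition. Section 4 states the results. Section 5 reviews earlier work and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

In round $t\in[T]$ the agent receives contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\mathbb R^d$. It selects $a_t$ and observes $y_t=\theta_*^\top x_{t,a_t}+\chi_t$, where $\chi_t$ is noise. The contexts may depend on all earlier rounds, but not on the agent's randomness in round $t$. The regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_a\theta_*^\top x_{t,a}-\theta_*^\top x_{t,a_t}\Big).$$

For a dataset $(x_i,y_i)_{i\le n}$, define
$$M=\sum_i x_ix_i^\top,\qquad \hat\theta=M^{-1}\sum_i y_ix_i,\qquad r_i=y_i-\hat\theta^\top x_i,\qquad S=\sum_i r_i^2x_ix_i^\top .$$
All datasets are assumed to satisfy $\|x_i\|\le1$, $|y_i|\le2$ and $M\succeq I$. Under Gaussian noise of variance $\sigma^2$ and a flat prior, the posterior is $\mathcal N(\hat\theta,\sigma^2M^{-1})$.

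We write $A\approx_\varepsilon B$ for $(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** Let $\sigma\in(0,1]$. A dataset is *$(\sigma,\varepsilon)$-regular* if $|r_i|\le2$ for all $i$ and $S\approx_\varepsilon\sigma^2M$.

Sufficiently large datasets from a linear model with bounded noise of constant variance are regular, even when collected adaptively (Lemma 4). Regularity places no restriction on the condition number of $M$.

## 3 Proposed Algorithm

The network has $L$ hidden layers of width $m\ge d$:
$$f(x)=w^\top f_{\rm repr}(x),\qquad f_{\rm repr}(x)=m^{-L/2}\,W_L\cdots W_1x .$$
Here $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$. Initially $w=0$ and $W_l^\top W_l=mI$. For $L=0$ we set $f(x)=w^\top x$. In every case $f(x)=\theta^\top x$ for an end-to-end vector $\theta$.

An SGD step draws $i\in[n]$ uniformly and independently. It then takes a gradient step of size $\eta$ on $\frac12(f(x_i)-y_i)^2$ in all parameters. An epoch consists of $n$ steps.

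> **Algorithm 1: Greedy with SGD**
>
> **Input:** initial dataset $\mathcal D$, depth $L$, width $m$, step size $\eta$, number of epochs $E$
>
> **for** $t=1,\dots,T$ **do**
> 1. Initialize the network and run $E$ epochs of SGD on $\mathcal D$.
> 2. Receive the contexts and play $a_t\in\arg\max_a f(x_{t,a})$.
> 3. Add $(x_{t,a_t},y_t)$ to $\mathcal D$.

The intuition has two parts.

First, *gradient noise shrinks the representation where data are plentiful*. The last layer equilibrates quickly and then fluctuates with covariance close to $\frac{\eta\sigma^2}2I$. Averaged over these fluctuations, the loss contains a penalty proportional to $\sum_i\|f_{\rm repr}(x_i)\|^2$. Along an eigenvector of $M$ with eigenvalue $v$, the squared gain $q$ of each layer follows $\dot q=-vq^L$ in a rescaled time $\tau$. The squared gain of the whole representation is then
$$q^L=\big(1+(L-1)\tau v\big)^{-L/(L-1)} .$$
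For large $L$ this decays like $1/v$, as the posterior variance does.

Second, *the same fluctuations perform the sampling*. They reach the output through $f_{\rm repr}$, so the prediction is roughly
$$f(x)\sim\mathcal N\Big(\hat\theta^\top x,\ \tfrac{\eta\sigma^2}{2}\|f_{\rm repr}(x)\|^2\Big).$$
This is the sampling rule of TSDR with its matrix replaced by the identity.

The proof must show that this picture survives when the errors do not commute with $M$, and when different directions evolve on very different time scales.

## 4 Theoretical Analysis

### 4.1 What SGD learns

For $L\ge2$, define
$$\lambda=\frac{m}{(L-1)\eta^2\sigma^2E},\qquad G=(I+M/\lambda)^{-L/(L-1)}. \tag{1}$$

**Theorem 1.** *Let $L\ge2$, $0<\eta\le\varepsilon\le1/(400d)$ and $\delta\in(0,1)$. Suppose the dataset is $(\sigma,\varepsilon)$-regular and*
$$m\ge\Big(\frac{nL(\lambda+1/\lambda)}{\eta\sigma\delta}\Big)^C .$$
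*Then the following hold after $E$ epochs of SGD.*

*(a) With probability at least $1-\delta$, we have $\|f_{\rm repr}(x)\|^2\approx_{25d\varepsilon}x^\top Gx$ for all $x$.*

*(b) The last iterate $\theta$ can be coupled with a random vector $\xi$ so that $\|\theta-\hat\theta-\xi\|\le\delta$ with probability at least $1-\delta$, where*
$$\mathbb E\xi=0,\qquad \operatorname{Cov}\xi\approx_{25d\varepsilon}\tfrac{\eta\sigma^2}2G .$$
*For every $x\ne0$, the Kolmogorov distance between $x^\top\xi$ and $\mathcal N(0,\frac{\eta\sigma^2}2x^\top Gx)$ is at most $C(d\varepsilon+\eta^{1/3}+\sqrt\eta/\sigma)$.*

If $L-1\ge\varepsilon^{-1}\log(1+n/\lambda)$, then $G\approx_\varepsilon\lambda(\lambda I+M)^{-1}$. Hence
$$\|f_{\rm repr}(x)\|^2\approx_{Cd\varepsilon}\lambda\,x^\top(\lambda I+M)^{-1}x ,$$
which confirms the suggestion of [1] for these networks.

Suppose in addition that $\lambda=2/\eta$ and $M\succeq(\lambda/\varepsilon)I$. Then $\hat\theta+\xi$ approximates the posterior $\mathcal N(\hat\theta,\sigma^2M^{-1})$ in its mean, its covariance and every one-dimensional marginal. Without hidden layers, the stationary covariance is close to $\frac{\eta\sigma^2}2I$ whatever $M$ is (Lemma 1).

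The next result needs neither regularity nor large depth.

**Theorem 2.** *Fix $L\ge1$, $\eta\le1/4$ and a dataset with $S\succ0$. For every $\zeta\in(0,1)$ and every sufficiently large fixed $\Theta$, the SGD iterates satisfy*
$$\frac{2\eta}{mn}\sum_{k<\lfloor\Theta m\rfloor}(\theta_k-\hat\theta)(\theta_k-\hat\theta)^\top\approx_\zeta M^{-1}$$
*with probability tending to one as $m\to\infty$.*

The limit does not depend on the residuals. For linear networks, this supports the practice of reading the shape of the posterior from an SGD trajectory [11].

### 4.2 Regret

**Assumption 1.** We have $T\ge2$ and $\|\theta_*\|\le1$. Given the past and the chosen context, each noise variable lies in $[-1,1]$ and has mean $0$ and variance $\sigma^2>0$. The initial dataset has $n_0\le T$ fixed contexts with rewards from the same model. Its design matrix is at least $C_1d^4\sigma^{-4}(\log T)\,I$, for a large absolute constant $C_1$.

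Fix an absolute constant $c_0\le1/400$ so small that the Kolmogorov bound in Theorem 1 is at most $1/20$ whenever $\varepsilon=c_0/d$ and $\eta\le c_0\sigma^2/d$.

**Theorem 3.** *Let Assumption 1 hold, and let $L\ge2$, $m\ge(LT)^C$ and $\eta=c_0\sigma^2/d$. Choose $E$ so that $\lambda\in[\lambda_*,2\lambda_*]$, where $\lambda_*=48d\log(3T)\,T^{1/(L+1)}/(\eta\sigma^2)$. Then, for any number of arms, Algorithm 1 satisfies*
$$\mathrm{Regret}_T\le C\,d^{3/2}\,T^{\frac12+\frac1{2L+2}}\log T .$$
*In particular, $L\ge\log T$ gives $\mathrm{Regret}_T\le Cd^{3/2}\sqrt T\log T$.*

**Theorem 4.** *Let $d=1$, $K=2$ and $\eta\le c_0$, let $T$ be even, and let the noise be uniform on $\{\pm1\}$. Let the initial dataset consist of $n_0$ samples at $x=1$, where $C_1\log T\le n_0\le T/2$. Suppose that either*

- *$L\ge2$ and $m\ge(TL(\lambda+1/\lambda)/\eta)^C$, or*
- *$L=0$ and $E\ge(T/\eta)^C$.*

*Then there are $\theta_*\in[0,1]$ and a fixed sequence of contexts on which Algorithm 1 has*
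$$\mathrm{Regret}_T\ge\frac{c\,T^{\frac12+\frac1{2L+2}}}{\sqrt{n_0\log T}} .$$

In Theorem 4, $\eta$ and $E$ may depend on $T$ but are the same in every round. For $n_0$ of order $\log T$, the two bounds match up to a factor $\log^2T$. Among the depths covered, an order of $\log T/\log\log T$ layers is therefore necessary and sufficient for $\tilde{\mathcal O}(\sqrt T)$ regret in this regime. The case $L=0$ shows that the initial data and SGD noise alone do not suffice.

## 5 Related Work

Linear TS has regret $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ [2, 3]. Our regret proof uses the argument of those papers, which needs optimism only with constant probability. NeuralTS [4] and the theoretical variant of TSDR [1] use explicit design matrices. Other methods train a separate network so that its output measures novelty [12, 13].

Greedy algorithms often perform well empirically [14], and Riquelme et al. [15] observed that the randomness of SGD can provide some exploration. Li et al. [16] study exploration induced by regularized model fitting. Near-optimal guarantees for greedy least squares assume diverse or smoothed contexts [8–10]. Slivkins et al. [17] characterize when exact greedy regression fails over a finite class. Theorem 3 is consistent with such failures because the SGD iterate is not the exact least-squares solution.

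Mandt et al. [5] model constant-step SGD as an approximate sampler and identify the inverse noise covariance as the best preconditioner; see also [6, 7]. Theorem 1 shows that a sufficiently deep linear network learns this preconditioner by itself.

The drift of SGD toward flat minima is known [18, 19], as is the balancedness of linear networks [20]. We use both ideas. Noise equilibria, loss of rank and weight fluctuations in linear networks are studied in [21–23]. Our contribution is the explicit transient law (1), its stability at every scale of $M$, and its consequences for sampling and regret. Block averaging is standard in stochastic approximation [24], and the decomposition in Lemma 1(ii) follows [25].

## 6 Conclusion

In wide deep linear networks with constant noise variance, plain SGD stores an approximate inverse design matrix in the representation and samples from the corresponding Gaussian. Given a small initial dataset, the greedy algorithm inherits the regret of TS at logarithmic depth. We have not treated nonlinear activations or training that continues across rounds. Outside Theorem 2, we have also not treated a single hidden layer or context-dependent noise such as click feedback. These cases remain open.

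## References

[1] Anonymous. Thompson Sampling Based on Deep Representation. Submitted to NeurIPS, 2021.

[2] S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[3] M. Abeille and A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

[4] W. Zhang, D. Zhou, L. Li, and Q. Gu. Neural Thompson sampling. ICLR, 2021.

[5] S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.

[6] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.

[7] S. Smith, D. Duckworth, S. Rezchikov, Q. Le, and J. Sohl-Dickstein. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597.

[8] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

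[9] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[10] M. Raghavan, A. Slivkins, J. W. Vaughan, and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624.

[11] W. Maddox, T. Garipov, P. Izmailov, D. Vetrov, and A. G. Wilson. A simple baseline for Bayesian uncertainty in deep learning. NeurIPS, 2019.

[12] Y. Burda, H. Edwards, A. Storkey, and O. Klimov. Exploration by random network distillation. ICLR, 2019.

[13] S. Lobel, A. Bagaria, and G. Konidaris. Flipping coins to estimate pseudocounts for exploration in reinforcement learning. ICML, 2023.

[14] A. Bietti, A. Agarwal, and J. Langford. A contextual bandit bake-off. JMLR, 2021.

[15] C. Riquelme, G. Tucker, and J. Snoek. Deep Bayesian bandits showdown. ICLR, 2018.

[16] T. Li, T. de Queiroz Casanova, E. Schwartz, V. Kostyuk, D. Kong, and J. Williams. RIE-Greedy: Regularization-induced exploration for contextual bandits. arXiv:2603.11276.

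[17] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

[18] G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[19] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[20] S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.

[21] L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. NeurIPS, 2024.

[22] A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.

[23] M. Gross, A. Raulf, and C. Räth. Weight fluctuations in (deep) linear neural networks and a derivation of the inverse-variance flatness relation. arXiv:2311.14120.

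[24] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[25] R. Aguech, E. Moulines, and P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. SIAM J. Control Optim., 2000.

[26] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

## Appendix A: Proofs

Put $U_l=W_l/\sqrt m$. For a sample $(x,y)$, let $e=f(x)-y$, $h_l=U_l\cdots U_1x$ and $a_l=U_{l+1}^\top\cdots U_L^\top w$. An SGD step is
$$w\leftarrow w-\eta e\,h_L,\qquad U_l\leftarrow U_l-\tfrac\eta m\,e\,a_lh_{l-1}^\top. \tag{2}$$

Let $O_l$ be the initial value of $U_l\cdots U_1$, with $O_0=I$. Its columns are orthonormal. By induction on the steps, $w$ stays in the range of $O_L$, the matrix $U_l$ maps the range of $O_{l-1}$ into that of $O_l$, and $U_l^\top$ maps it back. In these bases, (2) is the same recursion with $d\times d$ matrices started at $U_l=I$. We work with this version throughout, and write
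$$\Phi=U_L\cdots U_1,\quad P=\Phi^\top\Phi,\quad Q=U_1^\top U_1,\quad \Delta=\theta-\hat\theta,\quad H=M/n .$$
Thus $\theta=\Phi^\top w$ and $\|f_{\rm repr}(x)\|^2=x^\top Px$. Also $d\le n$ and $\|\hat\theta\|\le2\sqrt n$.

For $A\succ0$, the equation $AX+XA=Y$ has the solution $X=\int_0^\infty e^{-tA}Ye^{-tA}dt$. So $X$ is monotone in $Y$ in the semidefinite order. We call this *Lyapunov monotonicity*.

### A.1 SGD with a frozen representation

**Lemma 1.** *Let $\eta\le1/4$. Hold $\Phi$ fixed, invertible and with $\|\Phi\|^2\le2$, and train only $w$.*

*(i) For two copies using the same indices, each step multiplies the mean squared distance by at most $1-\eta\lambda_{\min}(P)/n$. The vector $\Delta$ has a unique square-integrable stationary law $\pi_P$, which depends on $\Phi$ only through $P$. Its mean is zero. Its covariance $\Sigma=\Sigma(P)$ is the unique symmetric solution of*
$$PH\Sigma+\Sigma HP=\eta P\Lambda P,\qquad \Lambda=\frac1n\sum_i(r_i^2+x_i^\top\Sigma x_i)x_ix_i^\top, \tag{3}$$
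*and $\operatorname{tr}(H\Sigma)\le2$.*

*(ii) Suppose the dataset is $(\sigma,\varepsilon)$-regular and $\eta\le\varepsilon\le1/400$. Then $\Sigma(P)\approx_{3\varepsilon}\frac{\eta\sigma^2}2P$. Under $\pi_P$ and for $x\neq0$, the Kolmogorov distance between $x^\top\Delta$ and $\mathcal N(0,\frac{\eta\sigma^2}2x^\top Px)$ is at most $C(\varepsilon+\eta^{1/3}+\sqrt\eta/\sigma)$.*

*Proof.* (i) Let $\phi=\Phi x$, $A=\mathbb E\phi\phi^\top=\Phi H\Phi^\top$ and $z=w-\Phi^{-\top}\hat\theta$. Then
$$z'=(I-\eta\phi\phi^\top)z+\eta r\phi,\qquad \Delta'=\Delta-\eta Px(x^\top\Delta-r),\qquad \mathbb E[r\phi]=0 .$$
We have $\|(I-\eta\phi\phi^\top)z\|^2\le\|z\|^2-\eta(\phi^\top z)^2$ and $A\succeq\lambda_{\min}(P)I/n$. This gives the contraction. The fixed point theorem in the quadratic Wasserstein metric then gives the stationary law. Its mean solves $A\,\mathbb Ez=0$, so it vanishes.

The stationary covariance $\Omega$ of $z$ satisfies
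$$A\Omega+\Omega A=\eta\,\mathbb E[(r^2+\phi^\top\Omega\phi)\phi\phi^\top], \tag{4}$$
which is (3) for $\Sigma=\Phi^\top\Omega\Phi$. The solution is unique because, by the contraction, the homogeneous second-moment recursion tends to zero. Taking traces in (4) and using $\mathbb Er^2\le4$ gives $\operatorname{tr}(H\Sigma)\le\eta(4+\operatorname{tr}(H\Sigma))$. Hence $\operatorname{tr}(H\Sigma)\le2$.

(ii) Lyapunov monotonicity applied to (4) gives
$$\tfrac\eta2(1-\varepsilon)\sigma^2I\preceq\Omega\preceq\tfrac\eta2\big((1+\varepsilon)\sigma^2+2\|\Omega\|\big)I .$$
So $\Omega\approx_{3\varepsilon}\frac{\eta\sigma^2}2I$.

In the two-sided stationary chain, write $z_0=z^{(0)}+z^{(1)}$, where
$$z^{(0)}=\eta\sum_{k\ge1}(I-\eta A)^{k-1}r_{-k}\phi_{-k},\qquad z^{(1)}=\eta\sum_{k\ge1}(I-\eta A)^{k-1}(A-\phi_{-k}\phi_{-k}^\top)z_{-k}.$$
The vectors $(A-\phi\phi^\top)z$ are martingale differences with covariance at most $2\|\Omega\|A$. Summing geometric series yields
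$$\operatorname{Cov}z^{(0)}\approx_\varepsilon\eta\sigma^2(2I-\eta A)^{-1},\qquad \operatorname{Cov}z^{(1)}\preceq2\eta\|\Omega\|I\preceq2\eta^2\sigma^2I .$$

Fix a unit vector $u$. The summands of $u^\top z^{(0)}$ are independent, centered and bounded by $3\eta$. By the Berry–Esseen theorem, $u^\top z^{(0)}$ is within Kolmogorov distance $C(\varepsilon+\sqrt\eta/\sigma)$ of $\mathcal N(0,\eta\sigma^2/2)$. By Chebyshev's inequality, $|u^\top z^{(1)}|\le\eta^{1/3}\sqrt\eta\,\sigma$ except with probability $2\eta^{1/3}$. Taking $u$ parallel to $\Phi x$ proves the claim. ∎

### A.2 Averaging over the last layer

Let $L\ge1$, $\eta\le1/4$ and $\mu,\delta\in(0,1)$. Run (2) for $N$ steps, where $m/\Theta\le N\le\Theta m$.

Call time $k$ *admissible* if $\max_l\|U_l(k)\|^2\le1+\frac1{2L}$ and $P_k\succeq\mu I$. Let $k_1$ be the minimum of $N$ and the first inadmissible time.

Split the steps into consecutive blocks with lengths in $[B,2B]$, where $B=\lceil m^{1/3}\rceil$. Let $s(k)$ be the start of the block containing $k$, with $s(N)=s(N-1)$. Put $\Sigma_k=\Sigma(P_{s(k)})$ for $k<k_1$.

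The symbol $\Xi$ denotes a universal polynomial in $n,L,\Theta,1/\eta,1/\mu,1/\delta$ and $\log m$. It may change from line to line.

**Lemma 2.** *Suppose $m\ge\Xi$. With probability at least $1-\delta$, the following quantities are at most $\Xi m^{-1/3}$ for all $k\le k_1$:*

*(a) $\|P_k-Q_k^L\|$, $\ \|P_k-P_{s(k)}\|$ and $\max_l\big|\|U_l(k)\|^2-\|Q_k\|\big|$;*

*(b) $\big\|Q_k-I+\frac\eta m\sum_{j<k}(\Sigma_jH+H\Sigma_j)\big\|$;*

*(c) $\big\|\frac1m\sum_{j<k}(\Delta_j\Delta_j^\top-\Sigma_j)\big\|$;*

*(d) $\|\Delta_N-\xi'\|$, if $k_1=N$. Here $\xi'$ is defined whenever $s(N)<k_1$, and has law $\pi_{P_{s(N)}}$ given the past at time $s(N)$.*

*Proof.* **Step 1: the last layer stays bounded.** Let $u=\|w\|^2$. Before time $k_1$ we have $\eta\|h_L\|^2\le1$, so
$$u'\le u+\eta\big(y^2-(w^\top h_L)^2\big)\le u+4\eta-\eta(w^\top h_L)^2 .$$
At least one of the $n$ samples has $(w^\top h_L)^2\ge\mu u/n$. Put $\alpha=1/(16n)$ and $u_0=n/(\alpha\eta\mu)$. If $u\ge u_0$, the conditional mean of $e^{\alpha u'}$ is at most $e^{\alpha u+1/(4n)}(1-\frac1{2n})\le e^{\alpha u}$. Therefore, in all cases,
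$$\mathbb E[e^{\alpha u'}\mid\text{past}]\le e^{\alpha u}+e^{\alpha u_0+1}. \tag{5}$$

Let $u_*=u_0+\alpha^{-1}\log(16N/\delta)\le\Xi$. Let $k_2$ be the minimum of $k_1$ and the first time at which $u>u_*$. Optional stopping and Markov's inequality give $k_2=k_1$ except with probability $\delta/4$. It now suffices to treat $k\le k_2$, where $\|w_k\|\le\Xi$.

**Step 2: the layers stay balanced.** Before $k_2$, each $U_l$ moves by at most $\Xi/m$ per step. Hence $\|U_l\|^2\le1+1/L$ up to time $k_2$. Products of at most $2L$ layers then have norm at most $3$, and $\Phi$ moves by at most $\Xi/m$ per step.

By (2), the first-order changes of $U_{l+1}^\top U_{l+1}$ and $U_lU_l^\top$ both equal $-\frac\eta me(a_lh_l^\top+h_la_l^\top)$. Their difference starts at zero and changes by at most $\Xi/m^2$ per step, so its norm stays below $\Xi/m$. It follows that, for $j<L$,
$$\big\|U_l^\top(U_{l+1}^\top U_{l+1})^jU_l-(U_l^\top U_l)^{j+1}\big\|\le\Xi/m .$$
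Applying this from the top layer downward gives $\|P-Q^L\|\le\Xi/m$. The other two bounds in (a) follow from the movement and balance estimates.

**Step 3: comparison with frozen chains.** Consider a block starting at $s<k_2$. On the whole block, run the chain of Lemma 1 with $\Phi=\Phi_s$, using the same indices as SGD. Let $\tilde w_k$ be the copy started at $w_s$, and put $\tilde\Delta_k=\Phi_s^\top\tilde w_k-\hat\theta$. Let $\Delta^\infty_k$ be a copy started from a fresh draw of $\pi_{P_s}$.

Replacing $\Phi_k$ by $\Phi_s$ changes one update of $w_k$ by at most $\Xi B/m$, and the frozen update is nonexpansive. Thus
$$\|\Delta_k-\tilde\Delta_k\|\le\Xi B^2/m\qquad(k\le k_2). \tag{6}$$
Write $\mathbb E_s$ for expectation given the past at time $s$. By Lemma 1(i),
$$\mathbb E_s\|\tilde\Delta_k-\Delta_k^\infty\|^2\le\Xi(1-\eta\mu/n)^{k-s}. \tag{7}$$
Inequality (5) also holds for $\tilde w$, and gives $\mathbb E_s\|\tilde\Delta_k\|^4\le\Xi$.

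Let $X_s$ be the sum over the block of the pairs $(\tilde\Delta_k,\ \tilde\Delta_k\tilde\Delta_k^\top-\Sigma_s)$, and let $X_s=0$ if $s\ge k_2$. Summing (7) by Cauchy–Schwarz gives $\|\mathbb E_sX_s\|\le\Xi$. The fourth-moment bound gives $\mathbb E_s\|X_s\|^2\le\Xi B^2$.

There are at most $N/B$ blocks. By Doob's inequality, except with probability $\delta/4$, every partial sum of the $X_s$ has norm at most $\Xi(N/B+\sqrt{NB})\le\Xi m^{2/3}$. An unfinished block contributes at most $\Xi B$. Together with (6), this proves (c) and also
$$\Big\|\frac1m\sum_{j<k}\Delta_j\Big\|\le\Xi m^{-1/3}. \tag{8}$$

**Step 4: the first layer.** Since $U_1^\top a_1=\theta$, equation (2) gives
$$Q_{k+1}-Q_k=-\tfrac\eta me(\theta_kx^\top+x\theta_k^\top)+\mathcal O(\Xi/m^2).$$
The conditional mean of $ex$ is $H\Delta_k$. By Doob's inequality, replacing $ex$ by this mean changes the partial sums by at most $\Xi m^{-1/2}$, except with probability $\delta/4$. Substituting $\theta_k=\hat\theta+\Delta_k$ and using (c) and (8) proves (b).

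Finally, take $\xi'=\Delta_N^\infty$ in the last block. Since $(1-\eta\mu/n)^B\le\Xi/B^2$, claim (d) follows from (6), (7) and Markov's inequality, except with probability $\delta/4$. ∎

### A.3 Stability at every scale

The error in the next lemma depends on neither the condition number of $M$ nor the length of the time interval.

**Lemma 3.** *Let $L\ge2$ and $0<\epsilon\le1/(100d)$. Let $Q(\tau)\succ0$ be Lipschitz on $[0,\tau_1]$, with $Q(0)=I$. Suppose that almost everywhere*
$$\dot Q=-\tfrac12(\Gamma M+M\Gamma),\qquad\Gamma(\tau)\approx_\epsilon Q(\tau)^L .$$
*Then $Q(\tau)^L\approx_{5d\epsilon}P_*(\tau):=(I+(L-1)\tau M)^{-L/(L-1)}$ on $[0,\tau_1]$.*

*Proof.* Take $M=\operatorname{diag}(v_i)$. Write $P_*=\operatorname{diag}(p_i)$ and $Q_*=P_*^{1/L}=\operatorname{diag}(q_i)$, so that $\dot q_i=-v_ip_i$. Define
$$Y=P_*^{-1/2}Q^LP_*^{-1/2}-I,\qquad c_{ij}=\frac{\sqrt{p_ip_j}}{\sum_{k=0}^{L-1}q_i^kq_j^{L-1-k}},\qquad Z_{ij}=\frac{(Q-Q_*)_{ij}}{c_{ij}} .$$
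We work on the maximal initial interval on which $\max_{ij}|Y_{ij}|\le5\epsilon$. On it, $\|Y\|\le5d\epsilon\le1/20$.

**Step 1: $Z$ is close to $Y$.** With $c_L=\sin(\pi/L)/\pi$, the integral formula for fractional powers gives
$$Q-Q_*=c_L\int_0^\infty\big[(P_*+t)^{-1}-(Q^L+t)^{-1}\big]t^{1/L}dt .$$
Apply the resolvent identity twice. The $(i,j)$ entry of the bracket equals
$$\frac{\sqrt{p_ip_j}}{(p_i+t)(p_j+t)}\,(Y-YD_tY)_{ij},\qquad D_t=P_*^{1/2}(Q^L+t)^{-1}P_*^{1/2}.$$
Here $0\preceq D_t\preceq(I+Y)^{-1}\preceq2I$. The positive scalar factor integrates against $c_Lt^{1/L}dt$ to $c_{ij}$. Therefore
$$|Z_{ij}-Y_{ij}|\le2d(5\epsilon)^2\le\epsilon/2. \tag{9}$$

**Step 2: the equation for $Z$.** Let $Y'=P_*^{-1/2}(\Gamma-Q^L)P_*^{-1/2}$, so that $\|Y'\|\le3\epsilon/2$. Fix $i,j$ with $v_i\ge v_j$. Then
$$\dot Z_{ij}=-\rho\,(Y_{ij}+Y'_{ij})+gZ_{ij},\qquad \rho=\frac{(v_i+v_j)\sqrt{p_ip_j}}{2c_{ij}},\qquad g=-\frac{\dot c_{ij}}{c_{ij}}. \tag{10}$$

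We claim that $g\le\rho/2$. Put
$$\omega_i=-\frac{\dot q_i}{q_i}=\frac{v_i}{1+(L-1)\tau v_i},\qquad \omega_\pm=\omega_i\pm\omega_j,\qquad u=\log\frac{q_j}{q_i},\qquad a=\frac{(L-1)u}2 .$$
Then $\omega_+\ge\omega_-\ge0$ and $u\ge0$. Let $F(u)=\sum_{k=0}^{L-1}\cosh\big((k-\frac{L-1}2)u\big)$. Termwise comparison gives $F\ge L$ and $F'/F\le\frac{L-1}2\tanh a$.

Since $c_{ij}=\sqrt{q_iq_j}/F(u)$ and $\dot u=\omega_-$,
$$2g=\omega_++2\frac{F'}F\omega_-\le\omega_++(L-1)\,\omega_-\tanh a .$$
On the other hand,
$$2\rho=F\,(\omega_+\cosh a+\omega_-\sinh a)\ge L(\omega_++\omega_-\tanh a)\ge2\omega_++(2L-2)\,\omega_-\tanh a .$$
This proves the claim.

**Step 3: conclusion.** By (9), (10) and the claim, almost everywhere
$$\tfrac d{d\tau}|Z_{ij}|\le\rho\,\big(2\epsilon-|Z_{ij}|/2\big).$$
Since $Z(0)=0$, we get $|Z_{ij}|\le4\epsilon$, and hence $|Y_{ij}|\le4.5\epsilon$. By continuity, the maximal interval is all of $[0,\tau_1]$. ∎

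### A.4 Proof of Theorem 1

Let $N=nE$ and $\tau_k=k\eta^2\sigma^2/(mn)$, so that $P_*(\tau_N)=G$. Apply Lemma 2 with $\mu=\frac12(1+n/\lambda)^{-2}$ and $\Theta=\max(N/m,m/N)$. Then $P_*(\tau)\succeq2\mu I$ for $\tau\le\tau_N$. The assumption on $m$ makes each error $\Xi m^{-1/3}$ below smaller than $\min(\delta,\ \varepsilon\mu/2,\ 1/(4L))$. We work on the event of Lemma 2.

Let $\bar Q$ be the piecewise linear function on $[0,\tau_{k_1}]$ with
$$\bar Q(\tau_k)=I-\frac\eta m\sum_{j<k}(\Sigma_jH+H\Sigma_j).$$
On $[\tau_k,\tau_{k+1}]$, its derivative is $-\frac12(\Gamma M+M\Gamma)$ with $\Gamma=2\Sigma_k/(\eta\sigma^2)$. Lemma 1(ii) gives $\Gamma\approx_{3\varepsilon}P_{s(k)}$.

Admissibility gives $Q_k\succeq P_k/2\succeq\mu I/2$. So Lemma 2(a,b) gives $\bar Q\succ0$ and $\|P_{s(k)}-\bar Q^L\|\le\varepsilon\mu/2$ on the same interval. Thus $\Gamma\approx_{4\varepsilon}\bar Q^L$, and Lemma 3 yields
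$$\bar Q(\tau)^L\approx_{20d\varepsilon}P_*(\tau)\qquad(\tau\le\tau_{k_1}).$$

Using Lemma 2(a,b) again, we obtain $P_{k_1}\approx_{21d\varepsilon}P_*(\tau_{k_1})$ and
$$\|U_l(k_1)\|^2\le1.05^{1/L}+\tfrac1{4L}\le1+\tfrac1{2L}.$$
So $k_1$ is admissible, which forces $k_1=N$. This proves (a). It also shows that $P_{s(N)}\approx_{21d\varepsilon}G$.

For (b), consider the event $\{s(N)<k_1,\ P_{s(N)}\approx_{21d\varepsilon}G\}$, which is determined at time $s(N)$. Set $\xi=\xi'$ on this event. Otherwise draw $\xi$ independently from $\pi_G$. Then
$$\text{the law of }\xi\text{ is a mixture of laws }\pi_P\text{ with }P\approx_{21d\varepsilon}G. \tag{11}$$
Lemma 1 gives the stated mean, covariance and marginals. Lemma 2(d) gives the coupling. ∎

### A.5 Proof of Theorem 2

The linear system (3) is nonsingular. So $\Sigma(P)$ is a rational function of $P$, and it is Lipschitz on compact convex subsets of $\{0\prec P\preceq2I\}$. Consider
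$$\dot Q=-\eta\big(\Sigma(Q^L)H+H\Sigma(Q^L)\big),\qquad Q(0)=I .$$
If $u$ is a unit eigenvector of $Q$ with eigenvalue $q>0$, then (3) gives
$$u^\top\dot Qu=-\eta^2q^L\,u^\top\Lambda u .$$
Lemma 1(i) gives $S/n\preceq\Lambda\preceq6I$. Hence the largest and smallest eigenvalues of $Q$ satisfy, almost everywhere,
$$-6\eta^2q^L\le\dot q\le-\eta^2\lambda_{\min}(S)\,q^L/n .$$
The solution therefore exists for all time, satisfies $0\prec Q\preceq I$, and tends to $0$.

Take any $\Theta\ge2$ with $\|Q(\Theta)\|\le\zeta/2$, and let $N=\lfloor\Theta m\rfloor$. Apply Lemma 2 with $\mu=\frac12\min_{t\le\Theta}\lambda_{\min}(Q(t))^L$ and an arbitrary fixed $\delta$. Parts (a), (b) and Grönwall's inequality give $\max_{k\le k_1}\|Q_k-Q(k/m)\|\to0$ as $m\to\infty$. For large $m$ this makes $k_1$ admissible, so $k_1=N$.

By parts (b) and (c), the matrix $X=\frac\eta m\sum_{k<N}\Delta_k\Delta_k^\top$ satisfies
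$$XH+HX=I-Q(\Theta)+o(1)\approx_\zeta I .$$
Lyapunov monotonicity gives $X\approx_\zeta\frac12H^{-1}=\frac n2M^{-1}$. Since $\delta$ was arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 3

Let $\varepsilon=c_0/d$ and $\beta^2=6d\log(3T)$. Let $M_t$ and $\hat\theta_t$ refer to the dataset used in round $t$, and put $\lambda_0=\lambda_{\min}(M_1)$.

**Lemma 4.** *Under Assumption 1, with probability at least $1-1/T$, in every round $\|\hat\theta_t-\theta_*\|_{M_t}\le\beta$ and the dataset is $(\sigma,\varepsilon)$-regular.*

*Proof.* We use [26, Theorem 1]. For predictable vectors $X_i$ and conditionally centered $\nu_i\in[-1,1]$, let $V_n=I+\sum_{i\le n}X_iX_i^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{i\le n}\nu_iX_i\Big\|^2_{V_n^{-1}}\le\log\det V_n+2\log(1/\delta).$$

Take $\delta=1/(2T)$. The choice $(X_i,\nu_i)=(x_i,\chi_i)$ gives the first claim, because $M_t\succeq I$. The choice $(X_i,\nu_i)=(\operatorname{vec}(x_ix_i^\top),\chi_i^2-\sigma^2)$ gives, for every $u$,
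$$\Big|\sum_i(\chi_i^2-\sigma^2)(u^\top x_i)^2\Big|\le\beta\sqrt d\,\Big(\|u\|^4+\sum_i(u^\top x_i)^4\Big)^{1/2}\le\beta\sqrt{2d/\lambda_0}\;u^\top M_tu .$$

Also $|r_i-\chi_i|\le\beta/\sqrt{\lambda_0}\le1$. So $|r_i|\le2$ and $|r_i^2-\chi_i^2|\le3\beta/\sqrt{\lambda_0}$. It follows that
$$|u^\top(S-\sigma^2M_t)u|\le5\beta\sqrt{d/\lambda_0}\;u^\top M_tu .$$
By Assumption 1, the right side is at most $\varepsilon\sigma^2u^\top M_tu$. ∎

Fix a round, condition on its history and contexts, and drop the subscript $t$. Suppose the two conclusions of Lemma 4 hold in this round. Apply Theorem 1 with $\delta=T^{-2}$. Assumption 1 implies $d,1/\sigma\le T$, so $m\ge(LT)^C$ suffices.

**Step 1: the size of the fluctuations.** Let $\gamma=T^{1/(L+1)}$ and $b=8\beta^2/(\eta\sigma^2)$. Then $b\le\lambda_0$ and $\lambda\in[b\gamma,2b\gamma]$. Put
$$\psi(v)=\tfrac{\eta\sigma^2}2(1+v/\lambda)^{-L/(L-1)}\ \ge\ \frac{\beta^2}b\min\{1,\,b\gamma/v\}^{L/(L-1)} .$$
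For $b\le v\le b\gamma^L$, this gives $\psi(v)\ge\beta^2/v$. For $v\ge b\gamma^L$, we have $\beta^2/v\le\gamma^{-L}$. Also $MG\preceq\lambda I$. Hence, for $\|x\|\le1$,
$$\beta\|x\|_{M^{-1}}\le\sqrt{x^\top\psi(M)x}+\gamma^{-L/2},\qquad\mathbb E\|\xi\|_M^2\le\eta\sigma^2d\lambda\le16d\beta^2\gamma. \tag{12}$$

**Step 2: the regret of one round.** Let $X$ be the played context and $x_*$ an optimal one. Put
$$J_*=\theta_*^\top x_*,\qquad J=\max_a(\hat\theta+\xi)^\top x_a,\qquad \zeta=J-(\hat\theta+\xi)^\top X\ge0 .$$
When the coupling succeeds, $\zeta\le2\delta$. In all cases $\zeta\le2\|\hat\theta+\xi\|$. Since $\|\hat\theta\|\le2$ and $\mathbb E\|\xi\|^2\le1$, Cauchy–Schwarz gives $\mathbb E\zeta\le8/T$.

By Theorem 1(b), the event $x_*^\top\xi\ge\sqrt{x_*^\top\psi(M)x_*}$ has probability at least $1/10$. On this event, (12) gives $J\ge J_*-\gamma^{-L/2}$. Markov's inequality then yields
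$$J_*-\gamma^{-L/2}-\mathbb EJ\le10\,\mathbb E(J-\mathbb EJ)_+ .$$
Since $\mathbb E\xi=0$, Jensen's inequality gives $\mathbb EJ\ge\max_a\hat\theta^\top x_a\ge\hat\theta^\top X$. Thus $(J-\mathbb EJ)_+\le|\xi^\top X|+\zeta$. Moreover, $J-\theta_*^\top X=\zeta+\xi^\top X+(\hat\theta-\theta_*)^\top X$. Combining these with (12),
$$\begin{aligned}\mathbb E[J_*-\theta_*^\top X]&\le\gamma^{-L/2}+\frac{88}T+\mathbb E\big[(11\|\xi\|_M+\beta)\|X\|_{M^{-1}}\big]\\&\le\gamma^{-L/2}+\frac{88}T+C\beta\sqrt{d\gamma}\,\big(\mathbb E\|X\|^2_{M^{-1}}\big)^{1/2}.\end{aligned}$$

**Step 3: summation.** We have $\det M_{t+1}=(1+\|X_t\|^2_{M_t^{-1}})\det M_t$ and $\|X_t\|_{M_t^{-1}}\le1$. Hence $\sum_t\|X_t\|^2_{M_t^{-1}}\le2d\log(1+T)$. Rounds in which the conclusions of Lemma 4 fail contribute at most $2$ in expectation. By Cauchy–Schwarz,
$$\mathrm{Regret}_T\le T\gamma^{-L/2}+90+C\beta d\sqrt{\gamma T\log T}.$$
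Both $T\gamma^{-L/2}$ and $\sqrt{\gamma T}$ equal $T^{\frac12+\frac1{2L+2}}$. ∎

### A.7 Proof of Theorem 4

Here $\sigma=1$. For $L\ge2$, let $\psi(v)=\frac\eta2(1+v/\lambda)^{-L/(L-1)}$. For $L=0$, set $\lambda=\infty$, $G=1$ and $\psi\equiv\eta/2$. In both cases $\psi$ is nonincreasing and $\psi(2v)\ge\psi(v)/4$.

Take $\delta=\min\{T^{-2},\sqrt{\psi(2T)}/8\}$. On $(1,c_0)$-regular data, the conclusions of Theorem 1(b) and (11) hold with this $\delta$. For $L=0$, they follow directly from Lemma 1 with $\Phi=1$.

Let $R$ be the supremum of the regret over $\theta_*\in[0,1]$ and fixed context sequences, and let $\ell=256\log T$. Fix an integer $v\in[n_0,T/2]$. In both instances below, the two arms have context $1$ during the first $v-n_0$ rounds, after which $M=v$.

**Claim A (large fluctuations).** $R^2\ge c\,Tv\psi(v)$.

Take $\theta_*=\sqrt{\psi(v)}/8$. In the next $T/2$ rounds, offer the contexts $\pm\sqrt{v/T}$. In any remaining rounds, offer zero contexts.

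During these $T/2$ rounds $M\le2v$, so $\sqrt{\psi(M)}\ge4\theta_*$. The products $x_i\chi_i$ are independent and symmetric whichever arms are chosen, and $M$ is deterministic. By Lemma 4, with probability at least $\frac12-\frac1T$ the data are regular and $\hat\theta\le\theta_*$.

Given such data, $\xi\le-4\theta_*$ with probability at least $1/10$. If the coupling also succeeds, then $\theta<0$ and the wrong arm is played. Each of these rounds therefore has expected regret at least $c\theta_*\sqrt{v/T}$. This proves the claim.

**Claim B (small fluctuations).** If $\ell v\psi(v)\le1$, then $R^2\ge cT^2/v$.

Take $\theta_*=1/\sqrt v$, and offer the contexts $\{1,0\}$ in all remaining rounds. By the Berry–Esseen theorem, with probability at least $c$ the first $v$ noise variables have mean in $[-3/\sqrt v,-2/\sqrt v]$. The data are then regular and $\hat\theta\le-1/\sqrt v$. Playing context $0$ preserves regularity and changes none of $M$, $S$ and $\hat\theta$.

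For such data, $\pi_P$ is the law of $g\sum_{k\ge0}(1-g)^kr^{(k)}$. Here $g=\eta P$, and the $r^{(k)}$ are independent uniform draws from the residuals at $x=1$. These residuals are centered and bounded by $2$. In the mixture (11) we have $g\le4\psi(v)$. Hoeffding's inequality gives
$$\mathbb P\Big(\xi\ge\frac1{2\sqrt v}\Big)\le\exp\Big(-\frac1{128\,v\psi(v)}\Big)\le T^{-2}.$$
So with conditional probability at least $1-2/T$, context $1$ is never played again. This costs at least $T/(2\sqrt v)$, which proves the claim.

**Combining the claims.** If $\ell n_0\psi(n_0)\le1$, Claim B gives $R^2\ge cT^2/n_0$, which suffices.

Otherwise let $v_0=\max(n_0,\lceil\lambda\rceil)$. For $v\le v_0$ we have
$$\psi(v)\ge\psi(n_0)/9\ge1/(9n_0\ell).$$
If $v_0\ge T/2$, Claim A at $v=T/2$ gives $R^2\ge cT^2/(n_0\ell)$, which also suffices. This covers $L=0$.

In the remaining case, put $h=9\ell v_0\psi(v_0)$, so that $h\ge v_0/n_0\ge1$. Claim A gives $R^2\ge cTh/\ell$. Since $v_0\ge\lambda$, every $v\ge v_0$ satisfies
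$$\ell v\psi(v)\le\tfrac49\,h\,(v_0/v)^{1/(L-1)} .$$
Hence $v_1=\lceil v_0h^{L-1}\rceil$ satisfies $\ell v_1\psi(v_1)\le1$ and $v_1\le2n_0h^L$.

If $v_1\le T/2$, Claim B gives $R^2\ge cT^2/v_1$. If $v_1>T/2$, the bound $R^2\ge cTh/\ell$ already implies $R^2\ge cT^2/(\ell v_1)$. In either case,
$$R^2\ge\frac c{n_0\ell}\max\Big\{Th,\ \frac{T^2}{h^L}\Big\}\ge\frac c{n_0\ell}\,T^{\frac{L+2}{L+1}} .$$
Taking square roots completes the proof. ∎
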